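# Excluding low-range latent variables: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Janzing, Sgouritsa, Stegle, Peters and Schölkopf showed that if $P(Y|X)$ is pairwise pure and a $k$-valued variable $Z$ renders $X$ and $Y$ independent, then $X$ has at most as many values as the largest antichain of subsets of a $k$-element set. We derive this theorem, at full strength, in one paragraph from the definition of purity. The proof needs no lemmas and rests on the fact that an unbounded finite sum has an unbounded term. It also applies when $X$ has a bounded direct effect on $Y$, so that the conditional independence fails.

## 1 Introduction

A dependence between observed variables $X$ and $Y$ may be carried entirely by a hidden variable $Z$, in the sense that $X \perp\!\!\!\perp Y|Z$. For instance, a genetic marker $X$ may predict a phenotype $Y$ only because it is correlated with an unrecorded marker $Z$. Such an explanation cannot be refuted in general, since $Z$ could be a copy of $X$. It becomes refutable when $Z$ has few values. Known constraints on $Z$ involve the nonnegative rank of $P(X,Y)$ (e.g. [Zjawin et al., 2021]) and the common entropy of $X$ and $Y$ [Kocaoglu et al., 2020].

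Janzing et al. [2011] gave a geometric criterion called pairwise purity. Their main result (Theorem 1 there and below) says that purity forces $Z$ to have a large range whenever $X$ has. They first transfer purity from $P(Y|X)$ to the hidden conditional $P(Z|X)$. They then characterize purity on a finite set by minimizing quotients of probabilities. This takes three lemmas and a corollary.

We give a proof that dispenses with both stages and compares only distributions of $Y$. Purity makes $P(Y|x')$ unbounded relative to $P(Y|x)$. One of its finitely many mixture components must then be unbounded too, and this component cannot occur in $P(Y|x)$.

The idea of counting the supports of the distributions $P(Z|x)$ belongs to Janzing et al. Unboundedness of one distribution relative to another is the condition in their Lemma 1. In the literature on mixtures it is called *irreducibility* [Blanchard et al., 2010, 2016], and Katz-Samuels et al. [2019] relate irreducibility of mixtures to that of their weight vectors, under assumptions on the components. None of these results is used below.

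Section 2 contains the proof, a comparison with earlier arguments, and the extension to bounded direct effects. Section 3 covers the other two theorems of Janzing et al., and Section 4 concludes.

## 2 Excluding a finite range: one unbounded component

We work in the setting of Janzing et al. [2011]. The variables $X,Y,Z$ have ranges $\mathcal X,\mathcal Y,\mathcal Z$, and each $P(Y|x)$ has a continuous density $p(y|x)$. As is implicit there, the reference measure gives positive mass to every non-empty open set, as Lebesgue measure and counting measure do. An inequality between multiples of the $P(Y|x)$ therefore holds for their densities at every $y$. Also as there, $X \perp\!\!\!\perp Y|Z$ enters through the mixture representation

$$P(Y|x)=\int P(Y|z)\,dP(z|x)\qquad\text{for all } x\in\mathcal X. \tag{1}$$

**Definition 1 (pairwise purity)**
*$P(Y|X)$ is pairwise pure if for all $x\neq x'$ and all $t>0$ there is a $y$ with*

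$$(1+t)\,p(y|x)-t\,p(y|x')<0. \tag{2}$$

This is the original definition, since the pairs of coefficients that sum to one and lie outside $[0,1]^2$ are, up to order, the pairs $(1+t,-t)$.

Let $m(k)$ be the largest size of a family of non-empty subsets of a $k$-element set in which no member contains another. For distributions $Q$ and $R$ of $Y$, write $Q=O(R)$ if there is a constant $C>0$ with $Q(B)\le C\,R(B)$ for all events $B$.

**Theorem 1 (finite range; Janzing et al.)**
*Let $P(Y|X)$ be pairwise pure, and let $Z$ have finite range and satisfy $X \perp\!\!\!\perp Y|Z$. Then $|\mathcal X|\le m(|\mathcal Z|)$. In particular, $\mathcal X$ is finite.*

Proof: Put $S_x:=\{z: p(z|x)>0\}$ and fix $x\ne x'$. A bound $P(Y|x')\le C\,P(Y|x)$ would contradict (2) for $t=1/C$. Hence the finite sum

$$P(Y|x')=\sum_{z\in S_{x'}}p(z|x')\,P(Y|z)$$

is not $O(P(Y|x))$, so there is a $z\in S_{x'}$ for which $P(Y|z)$ is not $O(P(Y|x))$. Since $p(z|x)\,P(Y|z)\le P(Y|x)$ by (1), this forces $p(z|x)=0$. Thus $S_{x'}\not\subseteq S_x$ whenever $x\neq x'$. The sets $S_x$ are non-empty, so $|\mathcal X|\le m(|\mathcal Z|)$. $\square$

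The theorem remains true if (1) is known only for almost all $x$, where $\mathcal X$ is the support of $P(X)$ in a metric space. The proof then bounds the size of the set on which (1) holds, and a finite set of full probability contains the support.

**Comparison with earlier arguments**
The original proof, unwound, runs as follows. If $S_{x'}\subseteq S_x$, then the quotient $p(z|x)/p(z|x')$ has a positive minimum $c$ (their Lemma 2 and Corollary 1). Extrapolating from $P(Z|x')$ through $P(Z|x)$ with coefficient $1/(1-c)$ gives a new distribution of $Z$, whose non-negativity is checked on and off $S_{x'}$ (their Lemma 1). Mapping this distribution through $P(Y|Z)$ gives a violation of purity (their Lemma 8).

The shortest alternative we know from standard results uses the Rényi divergence $D_\infty$, the logarithm of the essential supremum of the likelihood ratio. One translates purity into $D_\infty=\infty$, transfers this to $P(Z|X)$ by the data processing inequality [van Erven and Harremoës, 2014], and evaluates $D_\infty$ on a finite set. This keeps the two stages of the original and delegates the transfer to a citation.

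The proof above forms no quotient of latent probabilities, takes no extremum, constructs no auxiliary distribution and needs no transfer principle. It finds an element of $S_{x'}\setminus S_x$ directly, as the index of an unbounded term.

Both earlier arguments also map $P(Z|x)$ and $P(Z|x')$ through one common conditional $P(Y|Z)$. Selecting a term does not require this, so the same proof gives more:

**Proposition 1 (bounded direct effects)**
*In Theorem 1, the assumption $X \perp\!\!\!\perp Y|Z$ can be weakened to*

$$P(Y|x',z)=O\big(P(Y|x,z)\big)\qquad\text{for all } x,x' \text{ and all } z\in S_x\cap S_{x'}. \tag{3}$$

Proof: Let $x\neq x'$. As before, $P(Y|x')=\sum_{z\in S_{x'}}p(z|x')P(Y|x',z)$ has a component $P(Y|x',z)$ that is not $O(P(Y|x))$. If $z$ were in $S_x$, then (3) and $p(z|x)P(Y|x,z)\le P(Y|x)$ would show that this component is $O(P(Y|x))$. Hence $S_{x'}\not\subseteq S_x$. $\square$

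Condition (3) holds, for example, if $p(y|x,z)=q(y|z)\,e^{h(x,y,z)}$ with $h$ bounded. Thus, when $|\mathcal X|>m(|\mathcal Z|)$, purity requires an unbounded likelihood ratio between two values of $X$ at some fixed value of $Z$.

## 3 Related results: compact and binary latent variables

For completeness we prove the other two theorems of Janzing et al. [2011]. The ideas in this section are theirs, and we only shorten the presentation. Each statement includes a non-degeneracy condition that their proof uses tacitly.

**Theorem 2 (compact range)**
*Let $|\mathcal X|\ge 2$ and $X \perp\!\!\!\perp Y|Z$. If $\mathcal Z$ is compact and every $P(Z|x)$ has a continuous, strictly positive density, then $P(Y|X)$ is not pairwise pure.*

Proof: Fix $x\neq x'$. The continuous function $p(z|x')/p(z|x)$ is bounded on $\mathcal Z$ by some $C>0$. Then (1) gives $P(Y|x')\le C\,P(Y|x)$, so (2) fails for $t=1/C$. $\square$

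**Theorem 3 (uniqueness of a binary latent variable)**
*Let $X$ and $Y$ be dependent. Up to exchanging the values of $Z$, there is at most one extension of $P(X,Y)$ by a binary variable $Z$ such that $X \perp\!\!\!\perp Y|Z$ and $P(Y|Z)$ is pairwise pure.*

Proof: Choose $x,x'$ with $P(Y|x)\ne P(Y|x')$, and let $L$ be the line through these two points in the space of signed measures. By (1), $L$ is also the line through $P(Y|z=0)$ and $P(Y|z=1)$. By purity, the probability distributions on $L$ are exactly the points of the segment joining the latter two. So $L$ determines them up to order. The position of each $P(Y|x)$ on the segment then fixes $P(Z|x)$, and with it the joint distribution $P(X)P(Z|X)P(Y|Z)$. $\square$

Dependence cannot be dropped. If $Y$ is uniform on $\{1,2,3\}$ and independent of $X$, then the indicators of $\{Y=1\}$ and of $\{Y=2\}$ both qualify as $Z$.

## 4 Discussion and Conclusion

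We have shown that the bound $|\mathcal X|\le m(|\mathcal Z|)$ follows from two facts. Distributions that are $O(R)$ remain so under finite mixing, and a mixture $R$ bounds each of its components of positive weight up to a constant. Together these say that the distributions $Q=O(R)$ form a face of the simplex of all distributions, which is familiar in convex geometry (see [Weis, 2025] for such faces).

The original proof was already elementary, so the gain is one of economy. The intermediate theory of purity for $P(Z|X)$ is no longer needed, and without it exact conditional independence can be relaxed to (3).
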